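# The size and the distribution of PLS shrinkages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage vector of a PLS regression with $m$ regressors and $n$ directions is known to be a weighted average of corner vectors determined by the design. The corners can be exponentially large in $n$ and are unbounded in the condition number. It is shown that the average obeys a much smaller bound in the mean. Under Gaussian errors with signal-to-noise ratio at most $\rho$, the supremum over all designs and signals of the expected largest deviation of a shrinkage factor from one is exactly
$$1+n\sqrt{\pi/2}\;\mathrm E\chi_{m-n}(\rho),$$
where $\chi_{m-n}(\rho)$ is a noncentral chi variable. No higher moment is bounded uniformly. For each design, the expected deviation is also within a factor $4n\sqrt{m+\rho^2}$ of the smallest deviation attainable by a polynomial filter of degree $n$. The averaging formula is then extended to exact integral formulas for the density of the shrinkages and for the characteristic function and moments of the estimator. The density is bounded if and only if $m>3n$.

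## 1. Introduction

Partial Least Squares (PLS) regression multiplies the least squares coefficient along each principal axis by a shrinkage factor. Unlike those of ridge or principal component regression, these factors depend on the response, and they may exceed one or be negative [4, 9, 15]. This makes their sampling behaviour hard to describe. Delta-method approximations [16] and bounds on the prediction error [5, 13] are available, but Foschi [8] lists the distribution and the moments of the estimator as open problems.

The main theorem of [8] writes the shrinkage vector as a convex combination of $\binom mn$ corners, with weights that are explicit in the observations. The same formula had been obtained from orthogonal polynomials by Blazère, Gamboa and Loubes [2], [3, Theorem 3.4]. Both works use it to bound the shrinkages by the corners. For a Gram matrix with condition number $\kappa$, a corner can be nearly as large as $(\kappa-1)^n$, and a power of $\kappa-1$ also appears in the refined bound of [3, Proposition 4.1]. How much weight the large corners receive is left undetermined. In [3] the expected weights are only approximated to first order, and in [8] the effect of the corners is studied through examples and simulation.

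The present paper determines the worst-case expected size of the average exactly, for every $m$, $n$ and signal-to-noise ratio. The answer is of order $n\sqrt{m-n+\rho^2}$ and does not involve $\kappa$. The distribution of the average is then computed, together with the order of the probability near every corner and the exact integrability of the density.

Several tools are borrowed. The dependence of a shrinkage on a single observation is described in [3, Proposition 4.1] and [8, Corollary 3.4]. The Gram determinant identity in Lemma 3.2 is familiar from volume sampling [6], and Lemma 3.1 is the classical argument for Fekete points. For $n=1$ the shrinkages are ratios of quadratic forms, whose laws are well studied [7]. The density formula follows the method of Geary [10] and its extensions to estimating equations [1, 17]. In related work on gradient methods, Gu [12] computes inverse branches and Jacobians of maps built from Ritz polynomials; those results are not needed here.

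The notation and the results are given in Section 2, and the proofs in Section 3. Section 4 treats a case with a closed form and draws a consequence for degrees of freedom.

## 2. Shrinkages as random averages

Consider the regression $\tilde y=X\tilde\beta+\varepsilon$, where $X^\top X$ has eigenvalues $\lambda_1>\dots>\lambda_m>0$. Unless stated otherwise, $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. Let $y$ and $\beta$ be the coordinates of $X^\top\tilde y$ and $\tilde\beta$ on the principal axes, and put $\psi_i=y_i^2$. The diagonal matrices built from $\lambda,y,\psi,z$ are written $\Lambda,Y,\Psi,Z$. Then
$$y\sim N(\Lambda\beta,\sigma^2\Lambda),\qquad x=\sigma^{-1}\Lambda^{-1/2}y\sim N(\mu,I),\qquad \|\mu\|=\|X\tilde\beta\|/\sigma .$$

Fix $1\le n<m$ and put $d=m-n$. Let $V$ be the $m\times n$ matrix with entries $\lambda_i^{k-1}$, and let $G=V^\top\Psi\Lambda V$. The PLS estimator, its shrinkages and their deviations from one are
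$$\hat\beta=YV\alpha,\qquad \omega=\Lambda V\alpha,\qquad z=\mathbf 1-\omega,\qquad\text{where }\alpha=G^{-1}V^\top\psi .$$

The affine space $\mathcal A=\mathbf 1+\operatorname{span}(\Lambda V)$ consists of the values at the eigenvalues of the polynomials of degree at most $n$ that equal one at zero. When $y$ has no zero entry, $z$ is the only point of $\mathcal A$ satisfying
$$V^\top\Psi z=0. \tag{1}$$
Equivalently, $z$ minimises $\sum_jx_j^2z_j^2$ over $\mathcal A$.

Let $[m,n]$ be the family of $n$-subsets of $[m]=\{1,\dots,m\}$. For a subset $\tau$, write $x^\tau=\prod_{i\in\tau}x_i$ and $\Delta_\tau=\prod_{i<j;\ i,j\in\tau}(\lambda_i-\lambda_j)$. For $\tau\in[m,n]$, define
$$z_{(\tau),i}=\prod_{j\in\tau}\Big(1-\frac{\lambda_i}{\lambda_j}\Big),\qquad \omega_{(\tau)}=\mathbf 1-z_{(\tau)},\qquad \pi_\tau=\lambda^\tau\Delta_\tau^2 .$$
By the Cauchy–Binet formula, $\det G=\sum_\tau\pi_\tau\psi^\tau$. The weights $p_\tau=\pi_\tau\psi^\tau/\det G$ therefore sum to one.

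**Theorem 2.1** ([3, Theorem 3.4], [8, Theorem 2.3]). *If $y$ has at least $n$ nonzero entries, then $\omega=\sum_{\tau\in[m,n]}p_\tau\,\omega_{(\tau)}$.*

### 2.1 Main results

Put
$$M=\sum_{\tau\in[m,n]}p_\tau\|z_{(\tau)}\|_\infty,\qquad e_n=\min_{t\in\mathcal A}\|t\|_\infty .$$
Theorem 2.1 gives
$$e_n\le\|\omega-\mathbf 1\|_\infty\le M\le\max_\tau\|z_{(\tau)}\|_\infty. \tag{2}$$
The first result replaces the last term of (2). Since it bounds $M$, it does not rely on cancellation between corners.

**Theorem 2.2.** *Let $F\in[m,n]$ maximise $\lambda^\tau\Delta_\tau$, and put $R=(\sum_{j\notin F}x_j^2)^{1/2}$.*

**a)** *For every $y$ without zero entries,*
$$M\le 1+\frac R2\sum_{i\in F}\frac1{|x_i|}.$$

**b)** *Let $x$ have any distribution under which each coordinate, given the others, has a density bounded by $K$. Then $\mathrm EM\le1+\pi Kn\,\mathrm ER$.*

**c)** *Under Gaussian errors, for every design and signal,*
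$$e_n\le \mathrm E\|\omega-\mathbf 1\|_\infty\le\mathrm EM\le4n\sqrt{m+\|\mu\|^2}\;e_n .$$

The classical Chebyshev bound is $e_n\le2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^n$, with $\kappa=\lambda_1/\lambda_m$. Part c) thus gives a bound with a geometrically decreasing factor, even for designs whose largest corner grows geometrically.

The bound in part b) is the best possible one in every dimension.

**Theorem 2.3.** *Fix $1\le n<m$ and $\rho\ge0$. Let $\chi_d(\rho)$ be the length of a Gaussian vector in $\mathbb R^d$ with identity covariance and a mean of length $\rho$. Take suprema over all $\lambda_1>\dots>\lambda_m>0$ and all $\|\mu\|\le\rho$.*

**a)** *The worst-case means are*
$$\sup\mathrm E\|\omega-\mathbf 1\|_\infty=\sup\mathrm EM=1+n\sqrt{\pi/2}\;\mathrm E\chi_{d}(\rho). \tag{3}$$

**b)** *For every $r>1$, $\sup\mathrm E\|\omega-\mathbf 1\|_\infty^r=\infty$.*

**c)** *Put $D=\sqrt{d+\rho^2}$. There is an absolute constant $c_0>0$ such that, for all $s>0$,*
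$$c_0\min\{1,nD/s\}\le\sup\mathrm P(\|\omega-\mathbf 1\|_\infty>s)\le\min\{1,3nD/s\}.$$

By part c), the order $nD$ in (3) is also reached with probability bounded away from zero.

The next result gives the exact contribution of each term of Theorem 2.1 to the distribution. Write $\bar y_j=\lambda_j\beta_j$ and $v_j=\sigma^2\lambda_j$. For an integer $k\ge0$, a Gaussian integration gives
$$\Phi_{j,k}(s,u):=\mathrm E\big[y_j^ke^{\mathrm i(sy_j^2+uy_j)}\big]=(-\mathrm i\partial_u)^k\,\frac{1}{\sqrt{1-2\mathrm isv_j}}\exp\frac{\mathrm is\bar y_j^2+\mathrm iu\bar y_j-v_ju^2/2}{1-2\mathrm isv_j}, \tag{4}$$
with the principal square root. For $a\in\mathbb R^n$ put $z(a)=\mathbf 1-\Lambda Va$. For a multi-index $k$ and $u\in\mathbb R^m$, define
$$f_\tau(a;k,u)=\frac{\pi_\tau}{(2\pi)^n}\int_{\mathbb R^n}\prod_{j=1}^m\Phi_{j,k_j'}\big(z_j(a)(V\theta)_j,\,u_j\big)\,d\theta, \tag{5}$$
where $k_j'=k_j+2$ for $j\in\tau$ and $k_j'=k_j$ otherwise.

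**Theorem 2.4.** *The integral (5) converges absolutely whenever $z(a)$ has no zero entry. For every bounded Borel function $h$ and every Borel map $u:\mathbb R^n\to\mathbb R^m$,*
$$\mathrm E\big[p_\tau\,h(\alpha)\,y^ke^{\mathrm iu(\alpha)^\top y}\big]=\int h(a)f_\tau(a;k,u(a))\,da. \tag{6}$$
*In particular, $\mathrm Ep_\tau=\int f_\tau(a;0,0)\,da$, and $\alpha$ has density $f=\sum_\tau f_\tau(\,\cdot\,;0,0)$. Moreover,*
$$\mathrm Ee^{\mathrm i\xi^\top\hat\beta}=\sum_\tau\int f_\tau\big(a;0,\operatorname{diag}(\xi)Va\big)\,da,\qquad \mathrm E\hat\beta^k=\sum_\tau\int(Va)^kf_\tau(a;k,0)\,da .$$

Up to a constant Jacobian, $f$ is the density of $\omega$ on $\operatorname{span}(\Lambda V)$. To describe it, call $\tau$ *inner* if it contains neither $1$ nor $m$ and has no two consecutive elements. The constants implicit in $\asymp$ below may depend on all parameters of the model.

**Theorem 2.5.** *The following hold for every design and signal.*

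**a)** *As $\epsilon\to0$,*
$$\mathrm P(\|\omega-\omega_{(\tau)}\|\le\epsilon)\asymp\begin{cases}\epsilon^n&\text{if $\tau$ is inner and }m>3n,\\ \epsilon^n\log(1/\epsilon)&\text{if $\tau$ is inner and }m=3n,\\ \epsilon^{(m-n)/2}&\text{otherwise.}\end{cases}$$

**b)** *For $1\le r<\infty$, $f\in L^r$ if and only if $r(3n-m)<2n$.*

**c)** *The density $f$ is essentially bounded if and only if $m>3n$. In that case it is continuous on $\mathbb R^n$.*

## 3. The behaviour of the average

### 3.1 One corner controls the others

The first lemma reduces the maximum over $m$ shrinkages to a sum over $n$ of them, chosen without looking at the response.

**Lemma 3.1.** *One has $\|z_{(F)}\|_\infty\le1$, and every $t\in\mathcal A$ satisfies $\|t-z_{(F)}\|_\infty\le\sum_{i\in F}|t_i|$.*

*Proof.* Consider the absolute Vandermonde determinants of the $(n+1)$-subsets of $\{0,\lambda_1,\dots,\lambda_m\}$. If a subset omits $0$, replacing its smallest point by $0$ increases the determinant. The maximum is therefore attained at $\{0\}\cup\{\lambda_i:i\in F\}$.

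Let $L_0$ and $L_i$, $i\in F$, be the Lagrange polynomials of these nodes. At any other eigenvalue, the modulus of each is a ratio of two such determinants, with the maximal one in the denominator. Hence they are all bounded by one on the spectrum. Finally, $z_{(F),j}=L_0(\lambda_j)$ and $t_j=L_0(\lambda_j)+\sum_{i\in F}t_iL_i(\lambda_j)$. ∎

The second lemma shows that a large value of the $i$-th shrinkage is confined to a correspondingly short range of $x_i$.

**Lemma 3.2.** *Let $x$ have no zero entry. For each $i$ there is $g_i>0$, depending on $\lambda$ and $(x_j)_{j\ne i}$ only, such that for all $t\in\mathcal A$*
$$\sum_\tau p_\tau|z_{(\tau),i}|\le\frac{|t_i|+\sqrt{g_i}\,R_i(t)}{1+g_ix_i^2},\qquad R_i(t)=\Big(\sum_{j\ne i}t_j^2x_j^2\Big)^{1/2}. \tag{7}$$

*Proof.* Since $\psi_j=\sigma^2\lambda_jx_j^2$, the weights are $p_\tau=W_\tau/W$, where $W_\tau=(x^\tau\lambda^\tau\Delta_\tau)^2$ and $W=\sum_\tau W_\tau$. Put
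$$g_i=\frac{\sum_{\tau\ni i}W_\tau}{x_i^2\sum_{\tau\not\ni i}W_\tau},\qquad A^2=\frac{\sum_{\tau\not\ni i}W_\tau z_{(\tau),i}^2}{\sum_{\tau\not\ni i}W_\tau}.$$
Neither quantity depends on $x_i$. As $z_{(\tau),i}=0$ for $i\in\tau$, the Cauchy–Schwarz inequality gives
$$\sum_\tau p_\tau|z_{(\tau),i}|\le\frac A{1+g_ix_i^2}.$$

By Cauchy–Binet, $W$ is the Gram determinant of $\Lambda x,\dots,\Lambda^nx$, and $W'=\sum_{\nu\in[m,n+1]}(x^\nu\Delta_\nu)^2$ is that of $x,\Lambda x,\dots,\Lambda^nx$. Thus $W'/W$ is the squared distance of $x$ from the span of $\Lambda x,\dots,\Lambda^nx$, which is at most $\sum_jt_j^2x_j^2$.

For $i\notin\tau$ and $\nu=\tau\cup\{i\}$, one has $x_i^2W_\tau z_{(\tau),i}^2=(x^\nu\Delta_\nu)^2$. Summing over these $\tau$,
$$\frac{A^2x_i^2}{1+g_ix_i^2}\le\frac{W'}W\le t_i^2x_i^2+R_i(t)^2 .$$
This holds for every nonzero value $\xi$ of $x_i$, with the other coordinates fixed. Therefore
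$$A^2\le\inf_{\xi\ne0}\Big(t_i^2+g_iR_i(t)^2+\frac{R_i(t)^2}{\xi^2}+g_it_i^2\xi^2\Big)=\big(|t_i|+\sqrt{g_i}\,R_i(t)\big)^2 .$$
This proves (7). ∎

*Proof of Theorem 2.2.* Applying Lemma 3.1 to each corner gives
$$M\le\|z_{(F)}\|_\infty+\sum_{i\in F}\sum_\tau p_\tau|z_{(\tau),i}|. \tag{8}$$
Take $t=z_{(F)}$ in (7). For $i\in F$, $t_i=0$ and $R_i(t)\le R$, so
$$M\le1+R\sum_{i\in F}\frac{\sqrt{g_i}}{1+g_ix_i^2}.$$
Part a) follows from $1+g_ix_i^2\ge2\sqrt{g_i}|x_i|$. For part b), integrate the $i$-th term over $x_i$ first. Both $R$ and $g_i$ are then constant, and $\int\sqrt{g_i}\,(1+g_i\xi^2)^{-1}d\xi=\pi$.

For part c), choose $t\in\mathcal A$ with $\|t\|_\infty=e_n$. Lemma 3.1 gives $\|z_{(F)}\|_\infty\le(n+1)e_n$. Integrating (7) in the same way, with $K=(2\pi)^{-1/2}$, and using (8),
$$\mathrm EM\le\big(2n+1+n\sqrt{\pi/2}\,\mathrm E\|x\|\big)e_n .$$
The claim follows from $\mathrm E\|x\|\le\sqrt{m+\|\mu\|^2}$, $m\ge2$ and (2). ∎

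### 3.2 The worst designs

Suppose for the moment that $\lambda_{n+1}=\dots=\lambda_m=1$, and write $\chi^2=\sum_{j>n}x_j^2$. For the $n+1$ distinct eigenvalues put
$$\ell_i=\prod_{j\le n+1,\ j\ne i}(1-\lambda_i/\lambda_j)^{-1}.$$
By Lagrange interpolation at zero, the constraint defining $\mathcal A$ is $\sum_{i\le n+1}\ell_iz_i=1$. Minimising $\sum_{i\le n}x_i^2z_i^2+\chi^2z_{n+1}^2$ under it gives
$$z_i=\frac{\ell_i/x_i^2}{T}\quad(i\le n),\qquad z_{n+1}=\frac{\ell_{n+1}/\chi^2}{T},\qquad T=\sum_{j\le n}\frac{\ell_j^2}{x_j^2}+\frac{\ell_{n+1}^2}{\chi^2}. \tag{9}$$

**Lemma 3.3.** *For every $\eta>0$, the vector $(|\ell_1|,\dots,|\ell_n|,\ell_{n+1})$ can be made arbitrarily close to $(\eta,\dots,\eta,\ell)$, where $\ell=1$ for even $n$ and $\ell=1+\eta$ for odd $n$.*

*Proof.* For $n=0$ take the single node $1$. For $n=1$ take the nodes $1+1/\eta$ and $1$.

To pass from $n$ to $n+2$, add the nodes $L(1+\delta)$ and $L$, where $\delta=\eta^{-1}\prod_j|1-L/\lambda_j|^{-1}$ and the product is over the old nodes. As $L\to\infty$, $\delta\to0$ and every old coefficient is multiplied by a factor tending to one. The two new coefficients have moduli
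$$\eta\prod_j\frac{L-\lambda_j}{L(1+\delta)-\lambda_j}\qquad\text{and}\qquad\eta(1+\delta).$$
Both tend to $\eta$. ∎

*Proof of Theorem 2.3.* The variable $R$ of Theorem 2.2 has the law of $\chi_d(\rho')$ for some $\rho'\le\rho$, and $\mathrm E\chi_d(\rho')$ increases with $\rho'$. Theorem 2.2 b) therefore gives the upper bound in (3). That bound is at most $3nD$, so Markov's inequality gives the upper bound in c).

For the lower bounds take $\mu_1=\dots=\mu_n=0$ and $\|\mu\|=\rho$. Then $\chi$ has the law of $\chi_d(\rho)$ and is independent of $x_1,\dots,x_n$. For $0<\eta\le1$ and $i\le n$, put
$$B_i=\eta^2\!\!\sum_{j\le n,\ j\ne i}\!\!x_j^{-2}+\frac{\ell^2}{\chi^2},\qquad w_i=\frac\eta{\eta^2+x_i^2B_i},\qquad w_0=\frac{\ell}{\ell^2+\eta^2\chi^2\sum_{j\le n}x_j^{-2}} .$$
For fixed $x$ without zero entries, $z$ is continuous in $\lambda$ as long as at least $n$ eigenvalues are distinct. By (9) and Lemma 3.3, $w=\max_{0\le i\le n}w_i$ is thus an iterated almost sure limit of $\|z\|_\infty$ along admissible designs. By Fatou's lemma, the three suprema are at least $\mathrm Ew$, $\mathrm Ew^r$ and $\mathrm P(w>s)$, respectively.

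*Part a).* Let $E_0$ be the event that $|x_j|>\sqrt\eta$ for all $j\le n$. Let $E_i$ be the event that this inequality fails for $j=i$ only. These events are disjoint.

As $\eta\to0$, $w_0\mathbb 1_{E_0}\to1$ and $B_i\to\chi^{-2}$ almost surely. Let $\phi$ be the standard normal density. The substitution $x_i=\eta\xi$ and Fatou's lemma give
$$\liminf_{\eta\to0}\mathrm E[w_i\mathbb 1_{E_i}]\ge\phi(0)\,\mathrm E\int\frac{d\xi}{1+\xi^2/\chi^2}=\sqrt{\pi/2}\;\mathrm E\chi .$$
Adding the $n+1$ contributions proves (3).

*Part b).* The same substitution gives
$$\mathrm Ew_1^r=\eta^{1-r}\,\mathrm E\int\frac{\phi(\eta\xi)}{(1+\xi^2B_1)^{r}}\,d\xi .$$
The expectation on the right has a positive lower limit, so $\mathrm Ew_1^r\to\infty$.

*Part c).* Take $\eta=\min\{1/(2s),1/(nD)\}$. The events $\{\eta w_i>1/2\}=\{x_i^2B_i<\eta^2\}$, $1\le i\le n$, are disjoint because $\sum_{i=1}^n\eta w_i<1$. Each implies $w>s$.

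A standard normal variable $\xi$ satisfies the classical identity
$$\mathrm Ee^{-b/\xi^2}=e^{-\sqrt{2b}},\qquad b\ge0. \tag{10}$$
Hence $\sum_{j\le n,\,j\ne i}x_j^{-2}$ has the law of $(n-1)^2/\xi^2$, and it is at most $n^2$ with probability at least $0.3$. Also $\mathrm E\chi^2=D^2$ and $\mathrm E\chi^4\le3D^4$, so the Paley–Zygmund inequality gives $\mathrm P(\chi\ge D/2)\ge3/16$.

On these two independent events, $B_i\le17/D^2$, since $\ell\le2$. As $x_i$ is independent of $B_i$ and $\eta D\le1$,
$$\mathrm P(w>s)\ge n\cdot0.3\cdot\frac3{16}\cdot\frac{2\phi(1)\,\eta D}{\sqrt{17}} .$$
Finally, $n\eta D\ge\frac12\min\{1,nD/s\}$. ∎

### 3.3 The density is a sum over the corners

The coordinates $\psi_\tau=(\psi_j)_{j\in\tau}$ will be exchanged for $\alpha$. The Jacobian of this exchange cancels the denominator of $p_\tau$, while the numerator of $p_\tau$ removes the singularities of their densities at zero.

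*Proof of Theorem 2.4.* For fixed $u$, the exponent in (4) is bounded in $s$, and every term of a derivative in $u$ has an extra factor $(1-2\mathrm isv_j)^{-1}$. Thus
$$|\Phi_{j,0}(s,u)|\le C(1+|s|)^{-1/2},\qquad|\Phi_{j,k}(s,u)|\le C(1+|s|)^{-3/2}\quad(k\ge1). \tag{11}$$
Let $V_\tau$ consist of the rows of $V$ in $\tau$, and let $Z_\tau$ be the corresponding diagonal block of $Z$. If $z(a)$ has no zero entry, $Z_\tau V_\tau$ is invertible. The product of the factors with $j\in\tau$ is then integrable in $\theta$, and the other factors are bounded. So (5) converges absolutely.

Let $\varphi_j$ be the density of $y_j$. Put $q_j(b)=0$ for $b\le0$, and
$$q_j(b)=\frac1{2\sqrt b}\sum_\pm(\pm\sqrt b)^{k_j'}e^{\pm\mathrm iu_j\sqrt b}\varphi_j(\pm\sqrt b),\qquad b>0 .$$
This function is integrable, with Fourier transform $\Phi_{j,k_j'}(\cdot,u_j)$. For $j\in\tau$ it is also bounded and continuous on $\mathbb R$. Since $\alpha$ depends on $y$ only through $\psi$, the left side of (6) is the absolutely convergent integral
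$$\pi_\tau\int_{\psi>0}\frac{h(\alpha)}{\det G}\prod_jq_j(\psi_j)\,d\psi, \tag{12}$$
where $u=u(\alpha)$ inside $q_j$.

Each $z_j$ is a rational function of $\psi$, and it is nonzero at any corner omitting $j$. The set where some $z_j$ vanishes is therefore null and can be discarded.

Fix $\psi'=(\psi_j)_{j\notin\tau}$. Let $\Xi(a,\psi',w)$ be the unique solution $\psi_\tau$ of $V^\top Z(a)\psi=w$. By (1), the map $\psi_\tau\mapsto\alpha$ is injective, with inverse $\Xi(\cdot,\psi',0)$. Its image consists of those $a$ for which $z(a)$ has no zero entry and $\Xi(a,\psi',0)>0$. Differentiating (1) gives
$$V_\tau^\top Z_\tau\,d\psi_\tau=G\,d\alpha .$$
After this change of variables, (12) equals $\pi_\tau\int h(a)\gamma_a(0)\,da$, where
$$\gamma_a(w)=\frac1{|\det(V_\tau^\top Z_\tau)|}\int\prod_{j\in\tau}q_j\big(\Xi_j(a,\psi',w)\big)\prod_{j\notin\tau}q_j(\psi_j)\,d\psi' .$$
The positivity constraint need not be written, since $q_j$ vanishes on $(-\infty,0]$.

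For fixed $a$, the function $\gamma_a$ is continuous by dominated convergence. It is the density of the image of the complex measure $\prod_jq_j(\psi_j)\,d\psi$ under $\psi\mapsto V^\top Z(a)\psi$. Its Fourier transform is therefore the integrand in (5). Fourier inversion at zero gives $\pi_\tau\gamma_a(0)=f_\tau(a;k,u(a))$, which proves (6). The other formulas follow from $\sum_\tau p_\tau=1$ and $\hat\beta=YV\alpha$. ∎

### 3.4 The mass near a corner

*Proof of Theorem 2.5 a).* Put $y'=(y_j)_{j\notin\tau}$ and $\zeta=(z_i)_{i\in\tau}$. The difference $z-z_{(\tau)}$ is an injective linear function of $\zeta$, so $\|\omega-\omega_{(\tau)}\|\asymp\|\zeta\|$.

Let $l_i$, $i\in\tau$, be the Lagrange polynomials of degree $n-1$ for the nodes $\lambda_i$, $i\in\tau$. In this basis, (1) reads
$$(\Psi_\tau+B)\zeta=-Q(y'),\qquad Q_i(y')=\sum_{j\notin\tau}y_j^2z_{(\tau),j}\,l_i(\lambda_j),$$
where the matrix $B=B(y')$ satisfies $\|B\|\le C\|y'\|^2$. Choose $\delta>0$ so that $\|B\|\le1/2$ when $\|y'\|\le\delta$.

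The shrinkages depend only on the direction of $y$, whose density on the sphere is bounded above and away from zero. The same is true of the direction of a uniform point in $[-2,2]^n\times\{\|y'\|\le\delta\}$. So $y$ may be given this uniform law.

On this set, $\|Q\|\le C\|\zeta\|$. If moreover $|y_i|\ge1$ for all $i\in\tau$, then $\|\zeta\|\le2\|Q\|$. It thus suffices to find the order of
$$N(\epsilon)=\operatorname{vol}\{y'\in\mathbb R^d:\|y'\|\le\delta,\ \|Q(y')\|\le\epsilon\}.$$

The sequence $(z_{(\tau),j})_{j\notin\tau}$ changes sign between two successive indices exactly when an odd number of elements of $\tau$ lie between them. It has $n$ sign changes if $\tau$ is inner, and fewer otherwise.

*Suppose that $\tau$ is not inner.* Some polynomial $S$ of degree less than $n$ then satisfies $S(\lambda_j)z_{(\tau),j}>0$ for all $j\notin\tau$. Hence
$$\sum_{i\in\tau}S(\lambda_i)Q_i(y')=\sum_{j\notin\tau}y_j^2z_{(\tau),j}S(\lambda_j)\ge c\|y'\|^2 .$$
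So $\|Q(y')\|\asymp\|y'\|^2$ and $N(\epsilon)\asymp\epsilon^{d/2}$.

*Suppose that $\tau$ is inner.* Choose $n+1$ indices outside $\tau$ on which $z_{(\tau)}$ alternates in sign. The divided difference on these nodes has alternating coefficients and annihilates polynomials of degree less than $n$. Taking $y_j^2z_{(\tau),j}$ proportional to those coefficients, and the other entries of $y'$ equal to zero, gives a zero of $Q$ on the unit sphere.

Any $n$ of the vectors $(l_i(\lambda_j))_{i\in\tau}$ are linearly independent. Consequently, every zero of $Q$ on the sphere has at least $n+1$ nonzero entries, and the derivative of $Q$ has rank $n$ there. The radial derivative is $2Q=0$, so the restriction of $Q$ to the sphere has rank $n$ as well.

By compactness and the submersion theorem, the part of the sphere where $\|Q\|\le b$ has area of order $\min\{1,b^n\}$. Since $Q$ is homogeneous of degree two, polar coordinates give
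$$N(\epsilon)\asymp\int_0^\delta s^{d-1}\min\{1,(\epsilon/s^2)^n\}\,ds\asymp\epsilon^{d/2}+\epsilon^n\int_{\sqrt\epsilon}^\delta s^{d-2n-1}\,ds .$$
The three cases follow from $d-2n=m-3n$. ∎

### 3.5 The singularities of the density

**Lemma 3.4.** *Let $b\in[0,1]^m$ satisfy $\sum_jb_j=n$. Let $c_j\ge0$, with $c_j>b_j$ whenever $b_j>0$. There is $C$ such that, for all $z\in\mathbb R^m$ without zero entries,*
$$\int_{\mathbb R^n}\prod_j\big(1+|z_j(V\theta)_j|\big)^{-c_j}d\theta\le C\prod_j|z_j|^{-b_j}.$$

*Proof.* The vertices of the polytope of admissible $b$ are the indicators of the $n$-subsets. Write $b=\sum_\nu s_\nu\mathbb 1_\nu$ as a convex combination with positive coefficients. By Hölder's inequality, the integral is at most
$$\prod_\nu\Big(\int\prod_{j\in\nu}\big(1+|z_j(V\theta)_j|\big)^{-c_j/b_j}d\theta\Big)^{s_\nu}.$$
Since $V_\nu$ is invertible and $c_j/b_j>1$, each inner integral is a constant times $\prod_{j\in\nu}|z_j|^{-1}$. ∎

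*Proof of Theorem 2.5 b) and c).* Let $m<3n$ and suppose $f\in L^r$. By Hölder's inequality, a ball of radius $\epsilon$ about a corner has probability $o(\epsilon^{n(1-1/r)})$. Part a) then forces $d/2>n(1-1/r)$, that is, $r(3n-m)<2n$. In particular $f$ is not essentially bounded. If $m=3n$, the set $\{2,4,\dots,2n\}$ is inner, and part a) again excludes a bounded density. This proves necessity.

For sufficiency, note that interpolation at zero expresses the number one as a fixed linear combination of any $n+1$ entries of $z\in\mathcal A$. So there is $\delta\in(0,1]$ such that every $z\in\mathcal A$ has at most $n$ entries of modulus below $\delta$. Let $\nu\in[m,n]$ index $n$ entries of $z(a)$ of smallest modulus. Then $|z_j(a)|\ge\delta$ for $j\notin\nu$.

If $m>3n$, then by (11) the integrand of $f_\tau(a;0,0)$ is dominated, for all $a$, by
$$C\sum_{\nu\in[m,n]}\prod_{j\notin\nu}\big(1+\delta|(V\theta)_j|\big)^{-1/2}.$$
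Each term is integrable by Lemma 3.4, with $b_j=n/d<1/2$ outside $\nu$ and $b_j=0$ on $\nu$. Hence $f$ is bounded and continuous.

Now suppose $r(3n-m)<2n$. Choose $\gamma$ with $\max\{0,1-d/(2n)\}<\gamma<1/r$. Then choose $\eta\in(0,1/2)$ with $n\gamma+d\eta\ge n$. Given $\tau$ and $\nu$, put
$$\bar b_j=\begin{cases}\gamma&j\in\nu\cap\tau,\\ \min\{\gamma,\eta\}&j\in\nu\setminus\tau,\\ 1&j\in\tau\setminus\nu,\\ \eta&j\notin\nu\cup\tau.\end{cases}$$
Their sum is $n\gamma+d\eta+|\tau\setminus\nu|\,(1-\max\{\gamma,\eta\})\ge n$. Scale $\bar b$ down to have sum $n$, and apply Lemma 3.4 with $c_j=3/2$ on $\tau$ and $c_j=1/2$ elsewhere. Together with (11), this gives
$$|f_\tau(a;0,0)|\le C\prod_{j\in\nu}\max\{1,|z_j(a)|^{-\gamma}\}.$$
For each of the finitely many $\nu$, the functions $z_j(a)$, $j\in\nu$, are affine coordinates on $\mathbb R^n$. By Theorem 2.1, $f$ vanishes almost everywhere outside a bounded set. Since $r\gamma<1$, it follows that $f\in L^r$. ∎

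## 4. Discussion and examples

### 4.1 Pure noise

When $\rho=0$, the constant in (3) is
$$1+n\sqrt\pi\;\frac{\Gamma((d+1)/2)}{\Gamma(d/2)} .$$
If in addition $n=m-1$, the mean shrinkages have a closed form for every design.

**Proposition 4.1.** *Let $\beta=0$, $n=m-1$ and $\ell_i=\prod_{j\ne i}(1-\lambda_i/\lambda_j)^{-1}$. Then $e_n=1/\sum_j|\ell_j|$, and*
$$\mathrm Ep_{[m]\setminus\{i\}}=|\ell_i|\,e_n,\qquad\mathrm E\omega_i=1-(-1)^{m-i}e_n,\qquad\mathrm EM=m\,e_n .$$

*Proof.* Here $\mathcal A=\{z:\sum_i\ell_iz_i=1\}$, which gives the known value of $e_n$ (see [11]). The only nonzero entry of $z_{([m]\setminus\{i\})}$ is the $i$-th one. It equals $1/\ell_i$ and has sign $(-1)^{m-i}$.

By (9), the weight of this corner is $S_i/\sum_jS_j$, with $S_j=\ell_j^2/x_j^2$. Identity (10) gives
$$\mathrm E\frac{S_i}{\sum_jS_j}=\int_0^\infty\mathrm E\big[S_ie^{-b\sum_jS_j}\big]\,db=\int_0^\infty\frac{|\ell_i|}{\sqrt{2b}}\,e^{-\sqrt{2b}/e_n}\,db=|\ell_i|\,e_n .$$
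The other two formulas follow from Theorem 2.1 and the definition of $M$. ∎

In this case the mean PLS filter is exactly the minimax polynomial filter.

**Example 4.2.** The design of [8, Example 4.3] has $\lambda\approx(3.185,\,0.981,\,0.411,\,0.241,\,0.181)$. For $n=2,3,4$, its corners have entries of modulus about $200$, $1400$ and $3000$. Under pure noise, (3) bounds $\mathrm E\|\omega-\mathbf 1\|_\infty$ by $5$, $1+3\pi/2$ and $5$, respectively. For $n=4$, Proposition 4.1 gives
$$\mathrm E\omega\approx(0.955,\ 1.045,\ 0.955,\ 1.045,\ 0.955).$$
Nevertheless, $m<3n$ in all three cases, so the density is unbounded near every corner. It lies in $L^r$ exactly for $r<4$, $r<3/2$ and $r<8/7$, respectively.

### 4.2 On two measures of degrees of freedom

Let $J$ be the Jacobian of the standardised fit $(I-Z)x$ with respect to $x$. In these coordinates, the Jacobian formula of [8, Section 4.2] becomes
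$$I-J=(I-2H)Z,$$
where $H$ is the orthogonal projection on the span of $\Lambda x,\dots,\Lambda^nx$. The statistics $\operatorname{tr}J$ and $\operatorname{tr}(2J-J^\top J)$ have both been proposed as degrees of freedom [14, 16], and [8] shows that both take extreme values at the corners.

Theorem 2.3 separates them. Since $I-2H$ is orthogonal,
$$|m-\operatorname{tr}J|\le m\|z\|_\infty,\qquad\operatorname{tr}(2J-J^\top J)=m-\|z\|^2 .$$
By part a), $\mathrm E|\operatorname{tr}J|$ is bounded over all designs for fixed $m$, $n$ and $\rho$. By part b), the infimum of $\mathrm E\operatorname{tr}(2J-J^\top J)$ over designs is $-\infty$ for every $1\le n<m$, even when $\beta=0$.

## 5. Conclusions

The corners in the averaging formula for PLS shrinkages admit no bound independent of the design, but their expected contribution does. Its exact worst-case value is (3), and the first moment is the highest one for which such a bound exists. The same weights yield the distribution of the shrinkages and of the estimator, and the shrinkage density becomes unbounded precisely when the number of directions reaches one third of the number of regressors.

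The exact constant and the distributional results assume Gaussian errors and a fixed number of directions. In general the distribution is given by integrals rather than elementary functions. The case of a number of directions selected from the data is not treated here.

## References

1. Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. *Ann. Statist.* **28**, 275–297.
2. Blazère, M., Gamboa, F. and Loubes, J.-M. (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.
3. Blazère, M., Gamboa, F. and Loubes, J.-M. (2014). A unified framework for the study of the PLS estimator's properties. arXiv:1411.0229.
4. Butler, N. A. and Denham, M. C. (2000). The peculiar shrinkage properties of partial least squares regression. *J. R. Stat. Soc. Ser. B* **62**, 585–593.
5. Castelli, L., Gannaz, I. and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.
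6. Dereziński, M. and Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. *Adv. Neural Inf. Process. Syst.* **30**.
7. Forchini, G. (2001). The exact cumulative distribution function of a ratio of quadratic forms in normal variables, with application to the AR(1) model. University of York Discussion Papers in Economics 2001/02.
8. Foschi, P. (2025). The geometry of PLS shrinkages. arXiv:2510.14430.
9. Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* **35**, 109–135.
10. Geary, R. C. (1944). Extension of a theorem by Harald Cramér on the frequency distribution of the quotient of two variables. *J. R. Stat. Soc.* **107**, 56–57.
11. Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* **33**.
12. Gu, R. (2026). Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705.
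13. Hucker, L. and Reiß, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.
14. Krämer, N. and Sugiyama, M. (2011). The degrees of freedom of partial least squares regression. *J. Amer. Statist. Assoc.* **106**, 697–705.
15. Lingjærde, O. C. and Christophersen, N. (2000). Shrinkage structure of partial least squares. *Scand. J. Statist.* **27**, 459–473.
16. Phatak, A., Reilly, P. M. and Penlidis, A. (2002). The asymptotic variance of the univariate PLS estimator. *Linear Algebra Appl.* **354**, 245–253.
17. Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Ann. Statist.* **18**, 779–789.
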